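\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{bm}

\newtheorem{hyp}{\bf Assumption}

\begin{document}

\begin{frontmatter}

\title{A short stability proof for nonlinear MPC with increasing weights on a stage cost that is a local control-Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alamir showed that Model Predictive Control (MPC) with stage weights $(i/N)^m$ and no terminal constraint is asymptotically stabilizing for large $m$, on a compact set of states that can be steered to the origin in $N$ steps. Here the dynamics are continuous, the control set is compact, and the stage cost is a continuous local control-Lyapunov function, bounded away from zero outside each neighborhood of the origin. This note gives a shorter proof. By switching to the local feedback at the cheapest predicted state, the decrease of the optimal cost is reduced to the fact that an average is at least a minimum. The linear decrease rate assumed in the original theorem is not needed, and only one of the two original conditions on $m$ remains.
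\end{abstract}

\end{frontmatter}

\section{Introduction}
The classical way to stabilize an MPC loop is to constrain the last predicted state, either to the target \cite{Keerthi1988} or to an invariant set on which the terminal penalty is a control-Lyapunov function \cite{Mayne2000}. The usual proof shifts the optimal control profile by one step and appends one move of a local feedback.

The terminal constraint can be omitted when the horizon is long enough \cite{Grimm2005,Grune2010,Kohler2021}, or when the cost is suitably weighted \cite{Limon2006,Reble2012}. In particular, Limon et al.\ \cite{Limon2006} prove stability on a level set of the optimal cost and enlarge this set by scaling up the terminal penalty. Their argument was recently extended to a weighted finite tail \cite{Perez2026}.

Alamir \cite{Alamir2018} gives the $i$-th predicted state the weight $(i/N)^m$. He shows that if the stage cost is a local control-Lyapunov function, then any horizon $N$ within which the origin is reachable is stabilizing for large $m$. His proof is the only earlier one of this theorem that we know. It uses the usual shifted profile, bounds the ratios of consecutive weights, and is left with a positive terminal error. That error is absorbed by means of a linear lower bound on the local decrease rate. Thus $m$ has to be large for two reasons: to bring the prediction near the origin, and to make the error small enough.

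The present note avoids the error altogether. We switch to the local feedback at the predicted state of {\em smallest} stage cost. The new terminal term then costs at most the minimum of the predicted stage costs. The shift of the weights saves an average of the same costs, because the increments of the weights are nonnegative and sum to one. So the optimal cost cannot increase. The ratio estimate, the linear rate assumption and the second condition on $m$ all disappear. We also include the passage from the one-step inequality to convergence and Lyapunov stability, which is left implicit in the preprint of \cite{Alamir2018}. All our comparisons refer to that preprint.

Three ingredients are borrowed, although no outside result is invoked. The bound on the initial optimal cost comes from the proof of \cite[Lemma 1]{Alamir2018}. Working on a level set of the optimal cost follows \cite{Limon2006}. Switching to a stabilizing control at an intermediate predicted state is a familiar device of long-horizon analysis \cite{Grimm2005,Grune2010,Kohler2021}. What is added here is the comparison of the minimum with the average defined by the weight increments.

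Sections \ref{secprob} and \ref{secass} give the setting and the assumptions. Section \ref{secmain} contains the proof, followed by remarks on which it does not depend. State constraints are covered in Remark \ref{remstate}.

\section{Problem statement} \label{secprob}
The system to be steered to the origin is
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb U,
\end{equation}
where $\mathbb U\subset\mathbb R^{n_u}$ is compact and $f(0,0)=0$. Fix a horizon $N\ge 1$. A profile $\bm u=(u_0,\dots,u_{N-1})\in\mathbb U^N$ applied from $x$ produces the predicted states $\bm x_1^{\bm u}(x),\dots,\bm x_N^{\bm u}(x)$. (In \cite{Alamir2018}, $\mathbb U$ denotes both the set of profiles and the set of control values. We keep the second meaning, which is the one the shift argument there requires.)

For an integer $m\ge 1$, put $w_i:=(i/N)^m$, so that
\begin{equation}
0=w_0<w_1\le\dots\le w_N=1. \label{weights}
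\end{equation}
Given a stage cost $\ell:\mathbb R^n\to[0,\infty)$, the optimal cost is
\begin{equation}
V(x):=\min_{\bm u\in\mathbb U^N}\ \sum_{i=1}^N w_i\,\ell(\bm x_i^{\bm u}(x)). \label{value}
\end{equation}
The minimum is attained when $f$ and $\ell$ are continuous. The controller applies the first move of a minimizer $\bm u^*(x_k)$:
\begin{equation}
x_{k+1}=f(x_k,u_0^*(x_k)). \label{loop}
\end{equation}
Everything below holds for any choice of minimizers.

\subsection{Notation}
We write $B_\ell(\rho):=\{x\in\mathbb R^n : \ell(x)\le\rho\}$, and $x^+$ for the successor of $x$ under (\ref{loop}).

\section{Statement of the required assumptions} \label{secass}
As in \cite{Alamir2018}, there are two assumptions. The first concerns regularity and reachability.
\begin{hyp} \label{reach}
The functions $f$ and $\ell$ are continuous, with $\ell$ positive definite. From each $x$ in a compact set $\mathbb X_N$, some $\bm u\in\mathbb U^N$ achieves $\bm x_N^{\bm u}(x)=0$.
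\end{hyp}
Positive definiteness, which \cite{Alamir2018} does not define, is understood for $\ell$ in the usual sense of a class-$\mathcal K$ lower bound:
\begin{equation}
\ell(0)=0,\qquad \inf_{|x|\ge\varepsilon}\ell(x)>0\quad\mbox{for all }\varepsilon>0. \label{pd}
\end{equation}
This is the property that turns $\ell(x_k)\to0$ into $x_k\to0$ at the end of the original proof. Remark \ref{rempd} shows that the theorem would be false with pointwise positivity alone.

The second assumption makes $\ell$ a local control-Lyapunov function.
\begin{hyp} \label{local}
There are $\bar\rho>0$ and a function $q$, zero at the origin and positive elsewhere, such that every $x\in B_\ell(\bar\rho)$ admits a control $\kappa(x)\in\mathbb U$ with
\begin{equation}
\ell(f(x,\kappa(x)))\le\ell(x)-q(x). \label{clf}
\end{equation}
\end{hyp}
In \cite{Alamir2018} it is further required that $q\ge\gamma\ell$ on $\mathbb X_N$ for some $\gamma>0$. We do not need this.

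By (\ref{clf}), the feedback $\kappa$ can be applied indefinitely from any point of $B_\ell(\bar\rho)$, and $\ell$ never increases along the way. Without loss of generality, we take $B_\ell(\bar\rho)$ compact and $q$ continuous on it. For the first property, reduce $\bar\rho$ and use (\ref{pd}). For the second, replace $q$ on $B_\ell(\bar\rho)$ by the best decrease $\ell(x)-\min_{u\in\mathbb U}\ell(f(x,u))$, and let $\kappa(x)$ attain it.

\section{Main results} \label{secmain}
\begin{lem} \label{step}
Let Assumptions \ref{reach} and \ref{local} hold and let $m\ge1$. If $V(x)\le\bar\rho$, there is $z\in B_\ell(\bar\rho)$ with $\ell(z)\le\ell(x^+)$ and
\begin{equation}
V(x)-V(x^+)\ge w_1\bigl(\ell(x^+)-\ell(z)\bigr)+q(z). \label{drop}
\end{equation}
\end{lem}
{\sc Proof.} Let $\ell_1,\dots,\ell_N$ be the values of $\ell$ along the optimal prediction from $x$, so that $\ell_1=\ell(x^+)$. Let the smallest of them occur at step $j$, at the state $z$. Since $w_N=1$, we have $\ell(z)\le\ell_N\le V(x)\le\bar\rho$.

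Follow the prediction up to step $j$, then apply $\kappa$ until step $N+1$. At every step after $j$, the stage cost is at most $\ell(z)-q(z)$, and hence at most each $\ell_i$. Steps $2,\dots,N+1$ of this trajectory form an admissible prediction from $x^+$, in which step $i$ has weight $w_{i-1}$. Therefore
\begin{equation*}
V(x^+)\le\sum_{i=1}^N w_{i-1}\ell_i+\ell(z)-q(z).
\end{equation*}
Subtract this from $V(x)=\sum_{i=1}^N w_i\ell_i$. As the increments $w_i-w_{i-1}$ sum to one, the result is
\begin{equation*}
V(x)-V(x^+)\ge\sum_{i=1}^N(w_i-w_{i-1})\bigl(\ell_i-\ell(z)\bigr)+q(z).
\end{equation*}
Every term of the sum is nonnegative, and keeping only the first gives (\ref{drop}). $\hfill\Box$

\begin{prop} \label{main}
Let Assumptions \ref{reach} and \ref{local} hold. For all sufficiently large $m$, the origin is asymptotically stable for (\ref{loop}) and attracts every initial state in $\mathbb X_N$. It suffices that $m\ge1$ and
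\begin{equation}
\eta\,(1-1/N)^m\le\bar\rho, \label{threshold}
\end{equation}
where $\eta$ is the maximum of $\sum_{i=1}^{N-1}\ell(\bm x_i^{\bm u}(x))$ over the compact set $\mathbb X_N\times\mathbb U^N$, and $\bar\rho$ is chosen as above, with $B_\ell(\bar\rho)$ compact.
\end{prop}
{\sc Proof.} {\em Attraction.} For $x_0\in\mathbb X_N$, a profile ending at the origin has no terminal cost, so $V(x_0)\le w_{N-1}\eta\le\bar\rho$.

Now take any $x_0$ with $V(x_0)\le\bar\rho$. By induction, Lemma \ref{step} applies at each $x_k$, with some point $z_k$, and $V(x_k)$ is nonincreasing. Since $V\ge0$, the left side of (\ref{drop}) tends to zero. So do the two nonnegative terms on the right:
\begin{equation*}
q(z_k)\to0,\qquad \ell(x_{k+1})-\ell(z_k)\to0.
\end{equation*}
On the compact set $B_\ell(\bar\rho)$, the continuous function $q$ vanishes only at the origin, so $z_k\to0$. Hence $\ell(x_{k+1})\to0$, and $x_k\to0$ by (\ref{pd}).

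{\em Stability.} On the neighborhood $B_\ell(\bar\rho/N)$ of the origin, applying $\kappa$ for $N$ steps shows that $V(x_0)\le N\ell(x_0)\le\bar\rho$. The preceding paragraph therefore applies, and
\begin{equation*}
w_1\ell(x_{k+1})\le V(x_k)\le V(x_0)\le N\ell(x_0)\qquad(k\ge0).
\end{equation*}
By (\ref{pd}) and the continuity of $\ell$, it follows that $\sup_k|x_k|\to0$ as $x_0\to0$. $\hfill\Box$

\begin{rem}[State constraints] \label{remstate}
Let the predicted states in (\ref{value}) be confined to a closed set $\mathbb X\supset B_\ell(\bar\rho)$, with $V=+\infty$ where this is impossible. Suppose that the profiles in Assumption \ref{reach} respect this constraint. Every other trajectory used above consists of previously predicted states and points of $B_\ell(\bar\rho)$, so it is admissible too. The proof applies unchanged and also yields recursive feasibility.
\end{rem}

\begin{rem}[Other weights]
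The formula $(i/N)^m$ plays no role. The same proof gives the conclusion of Proposition \ref{main} for any weights satisfying (\ref{weights}) and $\eta\,w_{N-1}\le\bar\rho$.
\end{rem}

\begin{rem}[Positive definiteness] \label{rempd}
Condition (\ref{pd}) cannot be weakened to pointwise positivity, even if $q=\ell/2$ everywhere. Take $x=(p,s)\in\mathbb R^2$ with the maximum norm, $N=2$, $\mathbb U=\{0,1,2\}$, and
\begin{align*}
\ell(x)&=\min\{|x|,1/|x|\}, & f(x,0)&=x/2,\\
f(x,1)&=10x, & f(x,2)&=(0,s\,g(p)),
\end{align*}
where $\ell(0)=0$ and $g$ is continuous with $g(0)=1$, $g(1/2)=0$ and $g(p)=p^{-2}$ for $p\ge1$. The profile $(0,2)$ steers $\mathbb X_2:=\{1\}\times[0,1]$ to the origin. Inequality (\ref{clf}) holds with $q=\ell/2$, using the control $0$ for $|x|\le1$ and $1$ otherwise.

Fix any $m\ge1$, put $\theta:=2^{-m}$, and let $x=(p,\theta p)$ with $p\ge1$. The profile $(1,2)$ costs $\theta/(5p)$. A profile starting with $0$ pays at least $\theta/(2p)$ at its first step. A profile starting with $2$ ends at a state whose norm lies in $[\theta/(2p),5]$, so it pays at least $\min\{\theta/(2p),1/5\}>\theta/(5p)$. Thus every optimal profile starts with $1$. From $x_0=(1,\theta)\in\mathbb X_2$, the closed loop is $x_k=10^kx_0$, which diverges.
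\end{rem}

\section{Conclusion}
Under $N$-step reachability, and with a positive definite stage cost that is a local control-Lyapunov function, the stability theorem of \cite{Alamir2018} follows from one comparison: shifting the weights saves an average of the predicted stage costs, while extending the prediction costs at most their minimum. A large exponent $m$ serves only to place the initial states in the level set $\{V\le\bar\rho\}$. No linear decrease rate is required.

\end{document}
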